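\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cl}{\mathcal}
\newcommand{\iBPDN}{\mbox{\emph{i}BPDN}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Note on the Measurement Cost of Instance Optimality\\
with Partially Known Signal Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacques proved that, under a Restricted Isometry Property, a signal of
$\R^n$ can be reconstructed with an $\ell_2$ error controlled by its
$k$-term $\ell_1$ approximation error outside a known set of $s$
indices. We ask how few noiseless measurements allow this error bound,
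with a fixed constant, when any matrix and any decoder may be used. We
assume that $k\le s\le n/2$ and that $k$ exceeds a constant.

If the known set is hidden from the sensor, $s+O(k\log(en/k))$
measurements are in general not enough. Every random matrix ensemble
needs at least a constant times $\sqrt{sk}$ measurements beyond $s$.

The optimal excess over $s$ has order
$k\log(en/k)+\sqrt{sk\log(en/k)}$ when the sparsity basis is hidden
too. It has order $k\log(en/k)+\sqrt{sk\log(es/k)}$ when the basis is
fixed and the known part is an arbitrary hidden subspace. Gaussian
matrices can then be far from the optimal excess. For a fixed basis and
a hidden set of indices, our bounds differ by a factor
$O(\sqrt{\log(es/k)})$.

Finally, the best single matrix that serves all sets of $s$ indices has
$\Theta(s+s\log(n/s)/\log(es/k))$ rows.
\end{abstract}

\section{Introduction}

Compressed Sensing recovers a compressible signal of $\R^n$, to the
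accuracy of its $k$ largest coefficients, from about $k\log(en/k)$
linear measurements. This count is optimal, and Gaussian matrices attain
it in every orthonormal basis \cite{CDD,FR}.

Vaswani and Lu \cite{VL} considered a decoder that is also given a set
$T$ of $s$ indices on which the signal may be large, for instance the
support found at the previous time step. Jacques \cite{J} proved that
$\ell_1$ minimization outside $T$, which he named \iBPDN, is then
$\ell_2-\ell_1$ instance optimal. His hypothesis is
$\delta_{2k}^2+2\delta_{s+2k}<1$, where $\delta_q$ is the radius of the
Restricted Isometry Property (RIP) of order $q$. He pointed out that his
bound controls the \emph{whole} signal, whereas the
\emph{cancel-then-recover} strategy of Davenport et al.\ \cite{DBWB}
controls it only outside $T$.

Later work weakened the hypothesis \cite{FMSY,BSV,CL}. It also showed
that $O(s+k\log(en/k))$ Gaussian measurements suffice for a fixed $T$
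\cite{BSV,MS}. Such a count says little about the price of the unknown
coefficients when $k\ll s$, which is the motivating case. A natural
guess is that each known index costs exactly one measurement, and that
the rest costs $O(k\log(en/k))$.

This guess is right for exact recovery, and for the error outside $T$.
We show that it is wrong for the bound of \cite{J}, whatever the
decoder, when the matrix is chosen without knowledge of $T$. A cross
term of order at least $\sqrt{sk}$ appears. For noiseless measurements,
$k$ large enough and $k\le s\le n/2$, we find the order of the excess
over $s$ in two sensing models, and up to a factor $\sqrt{\log(es/k)}$
in a third. We also find the order of the number of rows needed by one
matrix that serves every $T$, as a RIP matrix does.

\section{Framework and Notations}

We keep the notations of \cite{J}. The vector $u_T$ is the restriction
of $u$ to $T$, and $u^k$ keeps the $k$ largest entries of $u$ in
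amplitude. The sets $\Sigma_k$ and $\Sigma_T$ contain the $k$-sparse
vectors and the vectors supported on $T$. With $r=x_{T^c}$, the
compressibility error is $e_0(r;k)=k^{-1/2}\|r-r^k\|_1$.

As in \cite{DBWB}, the known part may more generally be a subspace $E$
of dimension $s$. Writing $d_1$ for the $\ell_1$ distance, we set
$$
e_E(x;k)=k^{-1/2}\,d_1(x,E+\Sigma_k).
$$
This equals $e_0(r;k)$ when $E=\Sigma_T$. We abbreviate
$L_N=\log(eN/k)$. The letters $c,C$ denote positive absolute constants
that may change from line to line.

Gaussian vectors and matrices have independent $N(0,1)$ entries. The
Gaussian width of a bounded set is
$w(\cl S)=\E\sup_{y\in\cl S}\langle g,y\rangle$. We use the following
standard facts; see \cite{V} when no other source is given.

\begin{enumerate}
\item[(G1)] For every linear map $A$, $w(A\cl S)\le\|A\|\,w(\cl S)$. The
set $\cl S$ contains a $\rho$-net of size at most
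$\exp(Cw(\cl S)^2/\rho^2)$. The union of the unit balls of $M$ subspaces
of dimension at most $d$ has width at most $\sqrt d+\sqrt{2\log M}$.

\item[(G2)] For integers $1\le j\le N$, the set
$\cl B_{N,j}=\{b\in\R^N:\|b\|_1\le1,\ \|b\|_\infty\le1/j\}$ has radius
$j^{-1/2}$. Its width lies between $c\sqrt{\log(eN/j)}$ and
$C\sqrt{\log(eN/j)}$.

\item[(G3)] (Gordon \cite{G85,G88}.) Let $G$ be Gaussian with $q$ rows.
If $\cl S$ has radius $R$, then
$$\E\min_{\|u\|_2=1}\sup_{y\in\cl S}\langle u,Gy\rangle\ge
w(\cl S)-R\sqrt q.$$
If $\cl S$ lies in the unit sphere and $q\ge C(1+w(\cl S)^2)$, then
$\ker G$ misses $\cl S$ with probability at least $0.9$.

\item[(G4)] (Hotelling; see \cite[Sec.~3.2]{M}.) Let
$\Gamma\in\R^{M\times t}$, $g\in\R^M$ and $\xi\in\R^t$ be independent and
Gaussian, with $M\ge t$. Both $\|\Gamma^\dagger g\|_2^2$ and
$\|(\Gamma^\dagger)^\top\xi\|_2^2$ are distributed as a ratio
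$\chi^2_t/\chi^2_{M-t+1}$ of independent variables. The mean is
$t/(M-t-1)$ if $M\ge t+2$.

\item[(G5)] For such a $\Gamma$ and $a>0$,
$\Prob(\|\Gamma\|>\sqrt M+\sqrt t+a)\le e^{-a^2/2}$. If $M\ge2t\ge8$ and
$\tau\ge1$, then
$\Prob(\sigma_{\min}(\Gamma)\le\sqrt M/(2e\tau))\le\tau^{-M/2}$
\cite[Prop.~10.4]{HMT}.
\end{enumerate}

\section{Sensing Models}

We observe $y=\Phi x$, with $\Phi\in\R^{m\times n}$. Fix a constant
$D\ge1$. We call the pair $(\Phi,E)$ \emph{instance optimal} if some map
$\Delta:\R^m\to\R^n$, which may depend on $\Phi$ and $E$, satisfies
\begin{equation}\label{eq:io}
\|x-\Delta(\Phi x)\|_2\ \le\ D\,e_E(x;k)\qquad\text{for all }x\in\R^n.
\end{equation}
For $E=\Sigma_T$, this is the conclusion of \cite[Theorem~1]{J} without
noise. Our lower bounds therefore also apply to noisy measurements. Our
upper bounds make no claim about the noise constant.

The cost of \eqref{eq:io} depends on what is hidden from the sensor. We
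define four numbers, each as the least possible $m$.

\begin{itemize}
\item $m_{\rm supp}$: there is a random $\Phi$ such that, for each fixed
$T$ of size $s$, the pair $(\Phi,\Sigma_T)$ is instance optimal with
probability at least $1/2$.
\item $m_{\rm sub}$: the same holds for $(\Phi,E)$, for each fixed
subspace $E$ of dimension $s$.
\item $m_{\rm uni}$: the same holds for $(\Phi\Psi,\Sigma_T)$, for each
fixed $T$ of size $s$ and each fixed orthonormal basis $\Psi$. Such a
sensor is \emph{universal}.
\item $m_{\rm all}$: one matrix $\Phi$ makes $(\Phi,\Sigma_T)$ instance
optimal for all $T$ of size $s$.
\end{itemize}
The number $m_{\rm supp}$ is at most each of the other three.

\section{Reconstruction and the Null Space}

As in \cite{CDD}, instance optimality can be read from the kernel. Let
$$
W(\Phi,E)=\sup\{\|h\|_2:\ h\in\ker\Phi,\ d_1(h,E)\le1\}\in[0,\infty].
$$
Without noise, the program of \cite{VL,J} is
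$$
\argmin_u\|u_{T^c}\|_1\quad\text{s.t.}\quad\Phi u=y.\eqno(\iBPDN)
$$

\begin{lemma}\label{lem:nsp}
\begin{enumerate}
\item[(i)] If $(\Phi,E)$ is instance optimal, then
$W(\Phi,E)\le D/\sqrt k$.
\item[(ii)] The pair $(\Phi,E)$ is instance optimal if
\begin{equation}\label{eq:nsp}
\|h\|_2\le\tfrac1{4\sqrt k}\,d_1(h,E+\Sigma_{2k})
\qquad\text{for all }h\in\ker\Phi.
\end{equation}
\item[(iii)] If $W(\Phi,\Sigma_T)\le1/(4\sqrt k)$, and in particular if
\eqref{eq:nsp} holds for $E=\Sigma_T$, then every solution $x^*$ of
\iBPDN\ satisfies $\|x-x^*\|_2\le e_0(r;k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $x=0$ in \eqref{eq:io} gives $\Delta(0)=0$. Then take
$x=h\in\ker\Phi$.

(ii) Let $\Delta(y)$ minimize $d_1(u,E+\Sigma_k)$ subject to $\Phi u=y$.
The error $h$ lies in $\ker\Phi$, and
$d_1(h,E+\Sigma_{2k})\le2d_1(x,E+\Sigma_k)$.

(iii) Let $h=x^*-x$, and let $T_0$ be the support of $r^k$. Since
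$\|r+h_{T^c}\|_1\le\|r\|_1$,
$$
\|h_{T^c}\|_1\le2\|h_{T_0}\|_1+2\|r-r^k\|_1
\le2\sqrt k\,\big(\|h\|_2+e_0(r;k)\big).
$$
Hence $\|h\|_2\le\frac12(\|h\|_2+e_0(r;k))$.
\end{proof}

\section{The Cost of $\ell_2-\ell_1$ Instance Optimality}

From now on, the constants hidden in $\lesssim$ and $\asymp$ depend on
$D$ only.

\begin{theorem}\label{thm:main}
For every $D\ge1$ there is a $k_0$ such that, whenever
$k_0\le k\le s\le n/2$,
\begin{gather*}
k\log\tfrac{en}k+\sqrt{sk}\ \lesssim\ m_{\rm supp}-s\ \lesssim\
k\log\tfrac{en}k+\sqrt{sk\log\tfrac{es}k},\tag{a}\\
m_{\rm sub}-s\ \asymp\ k\log\tfrac{en}k+\sqrt{sk\log\tfrac{es}k},\tag{b}\\
m_{\rm uni}-s\ \asymp\ k\log\tfrac{en}k+\sqrt{sk\log\tfrac{en}k},\tag{c}\\
m_{\rm all}\ \asymp\ s+\frac{s\log(n/s)}{\log(es/k)}.\tag{d}
\end{gather*}
The upper bounds in (a), (c) and (d) are attained with \iBPDN\ as the
decoder.
\end{theorem}

For a general subspace we use the decoder of Lemma~\ref{lem:nsp}(ii),
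which we do not claim to be efficient. Section~\ref{sec:low} proves the
lower bounds in (a)--(c), Section~\ref{sec:up} proves the corresponding
upper bounds, and Section~\ref{sec:all} proves (d).

\section{Lower Bounds}\label{sec:low}

The cross term comes from a symmetry. Any $m+1$ columns are linearly
dependent, and the dependency does not change with the choice of the $s$
columns among them that form $T$.

\begin{proposition}\label{prop:sym}
Let $s\le m<n$, let $\Phi\in\R^{m\times n}$ be arbitrary, and let $T$ be
a uniformly random set of size $s$. Then
$$
\E\,\frac1{W(\Phi,\Sigma_T)}\ \le\ \frac{m+1-s}{\sqrt{m+1}}.
$$
\end{proposition}

\begin{proof}
For each set $S$ of size $m+1$, fix a unit vector $h(S)\in\ker\Phi$
supported on $S$. Draw $S$ uniformly, and then draw $T$ uniformly inside
$S$. The set $T$ is uniform, and $1/W\le\|h(S)_{S\setminus T}\|_1$. Given
$S$, this norm has mean $\frac{m+1-s}{m+1}\|h(S)\|_1$. Finally,
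$\|h(S)\|_1\le\sqrt{m+1}$.
\end{proof}

Equality holds when $n=m+1$ and the constant vector spans the kernel.

To gain a logarithm, we choose the columns outside the known part
adaptively. The tool is a variant of Gluskin's theorem on Gaussian
polytopes \cite{Gl}.

\begin{lemma}\label{lem:quot}
There is an absolute constant $c_0\in(0,1/e)$ with the following
property. Let $V$ have $N$ columns, with
$\frac13\|b\|_2\le\|Vb\|_2\le3\|b\|_2$ for all $b$. Let $G$ be Gaussian
with $q\le c_0N$ rows. With probability at least $0.9$, the set
$\{GVb:\|b\|_1\le1\}$ contains the centered Euclidean ball of radius
$c\sqrt{\log(N/q)}$.
\end{lemma}

\begin{proof}
By (G1) and (G2), the set $V\cl B_{N,q}$ has radius at most $3/\sqrt q$
and width at least $c\sqrt{\log(N/q)}$. Let $f(G)$ be the minimum, over
the unit sphere, of the support function of the convex set
$GV\cl B_{N,q}$. By (G3), $\E f\ge c\sqrt{\log(N/q)}-3$. The function
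$f$ is $3$-Lipschitz, so $f\ge\E f-7$ with probability at least $0.9$.
It remains to take $c_0$ small.
\end{proof}

We also need Youssef's form \cite[Theorem~1.1, $\varepsilon=1/2$]{Y} of
a column selection theorem of Vershynin. Every nonzero matrix $A$ has at
least $\lfloor\|A\|_F^2/(4\|A\|^2)\rfloor$ columns which, after each is
normalized, form a matrix $V$ as in Lemma~\ref{lem:quot}.

\begin{proposition}\label{prop:log}
Let $C\le s\le m\le3n/4$ and $q=m-s+1$, and let $\Phi\in\R^{m\times n}$
be arbitrary. Consider either of the following cases.
\begin{enumerate}
\item[(i)] $N=n-s$ and $W=W(\Phi\Psi,\Sigma_T)$, where $T$ is a fixed set
of size $s$ and $\Psi$ is a uniformly random orthogonal matrix.
\item[(ii)] $N=s/16$ and $W=W(\Phi,E)$, where $E$ is a uniformly random
subspace of dimension $s$.
\end{enumerate}
If $q\le c_0N$, then with probability at least $0.6$,
$$
W\ \ge\ c\,\frac{\sqrt{s\log(N/q)}}{q}.
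$$
\end{proposition}

\begin{proof}
The quantity $W$ depends only on the kernel, and it cannot increase when
the kernel shrinks. We may thus assume that $\Phi$ has orthonormal rows.

Both cases involve a Gaussian matrix $\Gamma\in\R^{m\times s}$. Let
$\sigma$ be its least singular value, and $u$ a corresponding unit left
singular vector. Let $Q$ be the orthogonal projector on
$\R u\oplus(\ran\Gamma)^\perp$, which is a uniformly random subspace of
dimension $q$. We have
\begin{equation}\label{eq:lift}
Qy=\sigma u\quad\Longrightarrow\quad
y=\Gamma z\ \text{ for some $z$ with }\|z\|_2\ge1.
\end{equation}
Indeed, such a $y$ lies in $\ran\Gamma$, and
$\sigma=\langle\Gamma^\top u,z\rangle\le\sigma\|z\|_2$.

To bound $\sigma$, write $\Gamma=[\Gamma',g]$ and
$z_0=(-\Gamma'^\dagger g,1)$. Then $\|\Gamma z_0\|_2^2\sim\chi^2_q$, while
$\|z_0\|_2^2\ge\|\Gamma'^\dagger g\|_2^2\sim\chi^2_{s-1}/\chi^2_{q+1}$ by
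(G4). Therefore
\begin{equation}\label{eq:sigma}
\sigma\le Cq/\sqrt s\qquad\text{with probability at least }0.9.
\end{equation}

\emph{Case (i).} The kernel of $\Phi\Psi$ is uniformly distributed. We
may therefore replace $\Phi\Psi$ by a Gaussian matrix $[\Gamma,G]$, where
$\Gamma$ holds the columns in $T$. Given $\Gamma$, the matrix $QG$ is a
Gaussian $q\times N$ matrix in an orthonormal basis of $\ran Q$. Apply
Lemma~\ref{lem:quot} with $V=\Id$. With probability at least $0.9$, there
is a vector $b$ such that
$$
QGb=\sigma u,\qquad\|b\|_1\le C\sigma/\sqrt{\log(N/q)}.
$$
By \eqref{eq:lift}, $Gb=\Gamma z$ with $\|z\|_2\ge1$. The vector $(-z,b)$
is in the kernel, so $W\ge1/\|b\|_1$. We conclude with \eqref{eq:sigma}.

\emph{Case (ii).} Let $E=\ran X$ with $X\in\R^{n\times s}$ Gaussian, and
set $\Gamma=\Phi X$. The columns of $\Phi$ with squared norm at least
$m/(2n)$ form a matrix $A$ with $\|A\|_F^2\ge m/2$ and $\|A\|\le1$. By
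column selection, at least $\lfloor m/8\rfloor\ge N$ of them, once
normalized, form a matrix $V$ as in Lemma~\ref{lem:quot}.

The projector $Q$ has the law of $G^\dagger G$, with
$G\in\R^{q\times m}$ Gaussian. With probability at least $0.8$, the
conclusion of Lemma~\ref{lem:quot} holds and $\|G\|\le3\sqrt m$. On this
event, let $y$ be a unit vector in the row space of $G$. Then $Gy=GVb'$,
and hence $y=G^\dagger GVb'$, for some $b'$ with
$\|b'\|_1\le C\sqrt{m/\log(N/q)}$. Undoing the normalization of the
columns costs a factor at most $\sqrt{2n/m}$. So, with probability at
least $0.8$, there is a $b\in\R^n$ such that
$$
Q\Phi b=\sigma u,\qquad\|b\|_1\le C\sigma\sqrt{n/\log(N/q)}.
$$
By \eqref{eq:lift}, $\Phi b=\Gamma z$ with $\|z\|_2\ge1$. We choose $b$
and $z$ as measurable functions of $\Gamma$. The vector $h=b-Xz$ lies in
$\ker\Phi$, and $d_1(h,E)\le\|b\|_1$.

It remains to see that $h$ is long. Let $P$ be the orthogonal projector
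on $\ker\Phi$. Then $h=Pb-PXz$, and $PX$ is independent of $\Gamma$.
Given $\Gamma$, the vector $PXz$ is $\|z\|_2$ times a Gaussian vector of
$\ker\Phi$, a space of dimension $n-m\ge n/4$. Translating a centered
ball cannot increase its Gaussian measure, so
$$
\Prob\big(\|h\|_2\le\sqrt n/4\ \big|\ \Gamma\big)
\le\Prob\big(\chi^2_{n-m}\le(n-m)/4\big)\le0.1.
$$
We conclude with $W\ge\|h\|_2/\|b\|_1$ and \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of the lower bounds in (a)--(c)]
Let $m$ be admissible in the model considered, and put $p=m-s$. If
$m>3n/4$, then $p\ge n/4$, and all the bounds follow from $kL_n\le n$.
Assume therefore that $m\le3n/4$.

We first recover the classical term. Take an instance optimal pair
$(\Phi,\Sigma_T)$. By Lemma~\ref{lem:nsp}(i), $\Phi$ is injective on
$\Sigma_T$. Hence $p\ge0$, and $\{h_{T^c}:h\in\ker\Phi\}$ has codimension
at most $p$ in $\R^N$, where $N=n-s$. On this space
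$\|\cdot\|_2\le Dk^{-1/2}\|\cdot\|_1$, which forces $p\ge1$ when $k>D^2$.
The Garnaev--Gluskin bound on Gelfand widths \cite{GG,FPRU} now gives
$$
D/\sqrt k\ \ge\ c\,\min\{1,\log(eN/p)/p\}^{1/2}.
$$
For $k_0$ large, this means $p\gtrsim k\log(eN/p)$. Either
$p\ge\sqrt{Nk}\gtrsim kL_n$, or $\log(eN/p)\gtrsim L_n$. In both cases
$p\gtrsim kL_n$.

For the cross terms, draw $T$, $E$ or $\Psi$ uniformly, according to the
model. By Fubini's theorem and Lemma~\ref{lem:nsp}(i), some fixed $\Phi$
has $W\le D/\sqrt k$ with probability at least $1/2$. Put $q=p+1\le2p$.

In (a), Proposition~\ref{prop:sym} gives
$\sqrt k/(2D)\le q/\sqrt s$, as required.

In (b) and (c), take $N$ as in Proposition~\ref{prop:log}, and set
$\theta=q/\sqrt{sk}$ and $R=N/\sqrt{sk}\ge1/16$. By that proposition,
either $\theta>c_0R$, or
$$
R/\theta\ge e\qquad\text{and}\qquad\theta\gtrsim\sqrt{\log(R/\theta)}.
$$
In the second case, either $\theta\ge\sqrt R$ or
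$\log(R/\theta)\ge\max\{1,\frac12\log R\}$. In all cases
$\theta\gtrsim\sqrt{\log(2+R)}$. Finally, $R=\frac1{16}\sqrt{s/k}$ in
(b), and $R\ge\frac12\sqrt{n/k}$ in (c).
\end{proof}

\section{A Hashed Sensing Matrix}\label{sec:up}

Our matrix has two blocks. The first has slightly more than $s$ rows,
and expresses the known part of a kernel vector as a linear function of
the rest. This function amplifies errors. The second block is small and
removes the amplified errors, by the following lemma.

\begin{lemma}\label{lem:escape}
There is an absolute integer $C_1$ with the following property. Let
$q\ge1$ be an integer, and let $\cl Z\subset\R^n$ be a union of at most
$e^q$ subspaces of dimension at most $q$. Let $\cl A\ne\{0\}$ be compact,
convex and symmetric. If $B$ is Gaussian with $C_1q$ rows, then with
probability at least $0.9$,
$$
\|h\|_2\le w(\cl A)/\sqrt q\qquad
\text{for all }h\in\ker B\cap(\cl Z+\cl A).
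$$
\end{lemma}

\begin{proof}
Let $\rho=w(\cl A)/\sqrt q$. The set $\cl Z+\cl A$ is star-shaped about
$0$. It is thus enough that $\ker B$ misses
$\cl S=\{h\in\cl Z+\cl A:\|h\|_2=\rho\}$.

By (G1), $\cl A$ contains a $\rho$-net of size at most $e^{Cq}$. Write
$h=z+a\in\cl S$ as $(z+a_0)+(a-a_0)$, where $a_0$ is a net point nearest
to $a$. The second term lies in $2\cl A$. The first has norm at most
$2\rho$, and lies in one of at most $e^{(C+1)q}$ subspaces of dimension
at most $q+1$. Hence $w(\cl S)\le C\rho\sqrt q$, and (G3) applies to
$\cl S/\rho$.
\end{proof}

A \emph{hashing matrix} $H\in\R^{N\times n}$ has independent columns.
Each column has a single nonzero entry, with a uniform position and a
uniform sign $\pm1$. If $U\in\R^{n\times s}$ has orthonormal columns,
then \cite{NN}
\begin{equation}\label{eq:hash}
\E\,\|U^\top H^\top HU-\Id\|_F^2\le(s^2+s)/N.
\end{equation}
Hashing before applying a dense matrix is a familiar way to save time
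\cite{CW}. Here it saves measurements, because the first block then has
only $N$ distinct columns up to sign.

\begin{proposition}\label{prop:up}
Let $1\le k\le s\le n/2$. Take either $H=\Id$ and $N=n$, or a hashing
matrix $H$ with $N=\lceil s^2/k\rceil$. Let
$q\ge C(kL_n+\sqrt{skL_N})$ be an integer, and let
$$
\Phi=\begin{pmatrix}GH\\B\end{pmatrix},\qquad
G\in\R^{(s+q+1)\times N},\quad B\in\R^{C_1q\times n},
$$
where $G$ and $B$ are Gaussian and $G,H,B$ are independent. For each
fixed subspace $E$ of dimension $s$, property \eqref{eq:nsp} holds with
probability at least $0.7$.
\end{proposition}

\begin{proof}
In the hashed case $L_N\le2L_s$, so in both cases $L_N\le2L_n$.

Let $U$ be an orthonormal basis of $E$. With probability at least $0.9$,
the squared norm in \eqref{eq:hash} is at most $20k$. Then at most $36k$
eigenvalues of $U^\top H^\top HU$ are below $1/4$. Hence
$$
E=E_1\oplus Z,\qquad\dim Z\le36k,\qquad
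\|Hv\|_2\ge\tfrac12\|v\|_2\ \text{ for }v\in E_1.
$$
This is trivially true when $H=\Id$. We fix such an $H$.

Let $Y\in\R^{N\times t}$, with $t\le s$, be an orthonormal basis of
$HE_1$. Let $J:\R^t\to E_1$ be the inverse of $v\mapsto Y^\top Hv$, so
that $\|J\|\le2$. Define
$$
\Lambda=J(GY)^\dagger G,\qquad\Pi=\Id-\Lambda H,
$$
with $\Lambda=0$ if $t=0$. Almost surely, $\Pi$ vanishes on $E_1$. It is
also the identity on $\ker GH$.

Let $h\in\ker GH$ satisfy $d_1(h,E+\Sigma_{2k})\le1$. Write $h=v+u+b$,
with $v\in E_1$, $u\in Z+\Sigma_{2k}$ and $\|b\|_1\le1$. Put $b'=Hb$, so
that $\|b'\|_1\le1$. Then
$$
h=\Pi h=\big[\Pi u+b^k-\Lambda(b')^k\big]
+\big[(b-b^k)-\Lambda(b'-(b')^k)\big].
$$
The first bracket lies in a union $\cl Z$ of at most
$\binom n{2k}\binom nk\binom Nk\le e^{5kL_n}$ subspaces of dimension at
most $40k$. The second lies in
$\cl A=\cl B_{n,k}+\Lambda\cl B_{N,k}$. Neither set depends on $h$ or
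on $B$.

We now bound the width of $\cl A$. With $P=\Id-YY^\top$,
$$
\Lambda=JY^\top+J(GY)^\dagger GP,
$$
and $GP$ is independent of $GY$. Let $\xi\in\R^t$ be an independent
Gaussian vector. Given $\xi$ and $GY$, the vector
$((GY)^\dagger GP)^\top\xi$ has the law of
$\|((GY)^\dagger)^\top\xi\|_2\,Pg$. By (G4), the scalar factor has second
moment $t/(s+q-t)\le s/q$. Using (G1), we get
$$
\E\,w(\Lambda\cl B_{N,k})\le2\big(1+\sqrt{s/q}\big)\,w(\cl B_{N,k}).
$$
By (G2) and Markov's inequality,
$w(\cl A)\le C(\sqrt{L_n}+\sqrt{sL_N/q})$ with probability at least
$0.9$.

Finally, apply Lemma~\ref{lem:escape} to $B$. With probability at least
$0.9$, every $h$ as above that also lies in $\ker B$ satisfies
$$
\|h\|_2\ \le\ C\Big(\sqrt{\frac{L_n}q}+\frac{\sqrt{sL_N}}q\Big)
\ \le\ \frac1{4\sqrt k},
$$
provided the constant in the hypothesis on $q$ is large enough. This
gives \eqref{eq:nsp} by homogeneity.
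\end{proof}

The matrix $\Phi$ has $s+O(q)$ rows. With Lemma~\ref{lem:nsp}, the hashed
case proves the upper bounds in (a) and (b). When $H=\Id$, the matrix
$\Phi$ is Gaussian, so $\Phi\Psi$ has the law of $\Phi$. This proves the
upper bound in (c).

\section{All Supports at Once}\label{sec:all}

\begin{proof}[Proof of (d)]
We have $W(\Phi,\Sigma_T)\le\omega$ for all $T$ of size $s$ if and only
if
\begin{equation}\label{eq:all}
\|h\|_2\le\omega\,\|h-h^s\|_1\qquad\text{for all }h\in\ker\Phi.
\end{equation}

For the lower bound, assume \eqref{eq:all} with $\omega=D/\sqrt k$. We
adapt the packing argument of \cite{FPRU}. Let $t=\lfloor s/2\rfloor$.
There are at least $(n/4t)^{t/2}$ sets $I$ of size $t$ whose pairwise
intersections have fewer than $t/2$ elements \cite[Lemma~10.12]{FR}. Put
$x(I)=\mathbf 1_I/t$.

Suppose that $h=x(I)-x(I')-b\in\ker\Phi$, with $I\ne I'$. Then
$\|h-h^s\|_1\le\|b\|_1$, and
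$$
\sqrt s\,\|h\|_2\ge\|h_{I\cup I'}\|_1\ge1-\|b\|_1.
$$
Hence $\|b\|_1\ge\eta$, where $\eta=(1+D\sqrt{s/k})^{-1}$. The points
$x(I)$ are therefore $\eta$-separated in the unit ball of the quotient
$\ell_1^n/\ker\Phi$, whose dimension is at most $m$. Comparing volumes
gives
$$
(n/4t)^{t/2}\le(1+2/\eta)^m=\big(3+2D\sqrt{s/k}\big)^m.
$$
Together with $m\ge s$, this is the lower bound.

For the upper bound, Lemma~\ref{lem:nsp}(iii) shows that it suffices to
obtain \eqref{eq:all} with $\omega=1/(4\sqrt k)$. Suppose first that
$s\ge A_0k$, where $A_0$ is a large absolute integer. Let $\Phi$ be
Gaussian with $m=\lceil4s+24s\log(en/s)/L_s\rceil$ rows. Apply (G5) with
$a=\frac12\sqrt{mL_s}$ and $\tau=e^{L_s/4}$. A given set of $2s$ columns
has all its singular values between
$$
\alpha=\frac{\sqrt m}{2e}\,e^{-L_s/4}\qquad\text{and}\qquad
\beta=3\sqrt{mL_s},
$$
except with probability at most $2e^{-mL_s/8}\le2(en/s)^{-3s}$. There are
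at most $(en/s)^{2s}$ such sets, so some $\Phi$ has this property for all
of them.

Cut $h\in\ker\Phi$ into blocks $T_0,T_1,\dots$ of size $s$, by decreasing
amplitude. As in \cite{C},
$$
\sum_{j\ge2}\|h_{T_j}\|_2\le s^{-1/2}\|h-h^s\|_1,\qquad
\alpha\|h_{T_0\cup T_1}\|_2\le\beta\sum_{j\ge2}\|h_{T_j}\|_2.
$$
So \eqref{eq:all} holds with $\omega=(1+\beta/\alpha)/\sqrt s$. Since
$\beta/\alpha=6e\sqrt{L_s}\,(es/k)^{1/4}$, this is at most
$1/(4\sqrt k)$ when $A_0$ is large.

If $s<A_0k\le n/2$, use the matrix built for $A_0k$ in place of $s$. It
has $O(s\log(en/s))$ rows, which is the claimed order because $L_s$ is
bounded. If $A_0k>n/2$, use $\Phi=\Id$, which has $O(s)$ rows.
\end{proof}

\section{Observations}

First, the cross term dominates the excess for every ensemble as soon as
$s\gg kL_n^2$. For $k\asymp\sqrt s$ and $n=s^2$, the usual term $kL_n$
has order $\sqrt s\log s$. The true excess has order at least $s^{3/4}$.

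Second, statement (c) is equivalent to
$$
\sqrt{m_{\rm uni}}-\sqrt s\ \asymp\ \sqrt{k\log(en/k)}.
$$
For a universal sensor, the costs of the known and unknown parts thus add
through their square roots.

Third, Gaussian matrices are rotation invariant, so the lower bound in
(c) applies to them even in the canonical basis. The hashed matrix has an
excess of smaller order whenever $L_s\ll L_n\ll s/k$. For $s=k^2$ and
$\log n\asymp\sqrt k$, Gaussian matrices need an excess of order
$k^{7/4}$, while $O(k^{3/2}\sqrt{\log k})$ suffices with hashing. There
is no such gap when $s=0$.

Finally, the hypothesis of \cite{J} implies $\delta_{s+2k}<1/2$, which
requires $m\ge cs\log(en/s)$ \cite[Ch.~10]{FR}. By (d), its noiseless
conclusion can be obtained for all $T$ with fewer rows. The saving is a
factor of order $\min\{\log(es/k),\log(en/s)\}$, and no more. In the
example of the first observation, $O(s)$ rows suffice, whereas the RIP
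needs order $s\log s$.

\section{Connection to Cancel-then-Recover and to Earlier Counts}

The strategy of \cite{DBWB} projects $y$ on the orthogonal complement of
the columns indexed by $T$, and then applies Basis Pursuit. Bandeira,
Scheinberg and Vicente \cite{BSV} showed that its output agrees with that
of \iBPDN\ on $T^c$.

If $\Phi$ is Gaussian, the projected matrix is again Gaussian on $T^c$,
with $m-s$ rows. By the standard theory \cite{C,FR}, $m=s+O(kL_n)$ rows
give an error $O(e_0(r;k))$ on $T^c$. They also give exact recovery of
the whole signal when $r$ is $k$-sparse. A sensor that knows $T$ can
obtain \eqref{eq:io} at the same cost, by measuring $x_T$ directly.

With this number of rows (and $m<n$), Proposition~\ref{prop:sym} shows
that for every matrix and at least half of the sets $T$, the constant in
\eqref{eq:io} is at least of order $\sqrt{s/k}/L_n$. The two guarantees
compared in \cite{J}, one on $T^c$ and one on the whole signal, therefore
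have different measurement costs.

The closest earlier count is that of Mansour and Saab \cite{MS}. They use
Gordon's theorem to prove exact recovery from $O(s+kL_n)$ Gaussian
measurements, and they observe that this order is necessary. Their
sufficient condition is already a sum of square roots, and the upper
bound in (c) is of the same kind. For exact recovery with a fixed $T$,
the projection above removes the resulting cross term. We know of no
earlier result showing that instance optimality needs it, or that a
non-Gaussian matrix reduces it.

A set revealed only after sensing also appears in the set query problem
of Price \cite{P}. That work concerns one fixed signal, and counts
measurements up to a constant multiple of $s$.

\section{Conclusion}

We have counted the noiseless measurements needed for the error bound of
\cite{J}, over all matrices and decoders, when $k_0\le k\le s\le n/2$.
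The excess over $s$ is determined up to constants for universal sensors
and for hidden subspaces. The total is determined up to constants for
matrices that serve all supports.

We did not close the gap of $\sqrt{\log(es/k)}$ in
Theorem~\ref{thm:main}(a). We expect the upper bound to be the true
order. Proving this would require an analogue of
Proposition~\ref{prop:log}(ii) for a random coordinate subspace, where
rotation invariance is not available.

\end{document}
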